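\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{feature}{Desired Feature}

\newcommand{\W}{\mathsf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Local Information-Based Swarm Distribution Guidance\\ within a Logarithmic Factor of Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the total travelling expense of a robotic swarm that is guided to a desired distribution by local information alone. We work in the mean-field model, on an arbitrary connected graph of $n$ bins with symmetric positive expenses and a positive desired distribution $\Theta$. We prove that a nearest-neighbour diffusion policy with suitable constant gains converges from every initial distribution and spends at most $O(\log(1/\Theta_{\min}))$ times the optimal transport cost. The factor is $O(\log n)$ when the smallest desired density $\Theta_{\min}$ is at least an inverse polynomial in $n$. The agents need no memory, no clock and no knowledge of the swarm size. The gains depend on the graph, the expenses and $\Theta$. Their existence follows from a fixed-point argument and a new estimate for the time-summed absolute fluxes of a reversible Markov chain. A factor of order $\log n$ is necessary among time-invariant, exponentially stable policies whose net flows are differentiable at $\Theta$. This holds on square grids even with global information, and on paths for policies that see only the population ratio of adjacent bins. The upper bound extends to persistent disturbances. With a smaller step and a dead band, it also extends in expectation to finite swarms with randomly blocked routes, up to an additive square-root term.
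\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the fuel that a large robotic swarm spends on reaching a prescribed distribution over a set of bins. In probabilistic swarm guidance, every agent draws its next bin from a Markov matrix. A central planner who knows the entire distribution can complete the task at the optimal transport cost, also called the earth mover's distance. We ask how much more must be paid when an agent sees only the bins next to its own.

Early frameworks were of \emph{open-loop type} \cite{Berman,Acikmese}. Their matrices are constant, so the agents keep travelling after the swarm has converged. \emph{Closed-loop-type} frameworks let the agents settle by feeding back an estimate of the global distribution \cite{Bandy17}. Jang, Shin and Tsourdos \cite{Jang} replaced this \emph{Global Information Consistency Assumption} (GICA) by a \emph{Local Information Consistency Assumption} (LICA), under which agents compare their own bin with its neighbours. They minimised the expense of a single step, and their simulations showed a lower cumulative expense than that of the GICA-based method. Other local feedback laws are known to be stabilising \cite{Elam}, to converge exponentially with few transitions \cite{Uzun}, or to have finite control effort \cite{Emerick}. Methods that aim directly at optimal transport instead compute a transport plan, or store and exchange dual variables \cite{Bandy14,Krishnan}. We know of no earlier result that bounds the cumulative expense of a memoryless, time-invariant local policy by a polylogarithmic multiple of the optimum on general graphs.

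This paper proves such a bound. Let $\kappa=\lceil 1/\Theta_{\min}\rceil$, so that $\kappa=n$ for a uniform desired distribution.
\begin{enumerate}
\item In the mean-field model, every connected arena with symmetric expenses admits constant gains with which local diffusion spends at most $660\ln\kappa$ times the optimum, from every initial distribution. The same factor bounds the cost of repairing an arbitrary sequence of disturbances (Theorem~\ref{thm:main}).
\item A slowed version with a dead band has the same order of expected expense for finite swarms whose routes are blocked at random, up to an additive term of the order of the square root of the optimum (Theorem~\ref{thm:finite}).
\item Every time-invariant, exponentially stable policy whose net flow is differentiable at $\Theta$ loses a factor of order $\log n$ on square grids. Such a policy also loses this factor on paths if it sees only the population ratio of adjacent bins, although global information loses nothing there (Theorem~\ref{thm:lower}).
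\end{enumerate}
Hence, within this class and for uniform desired distributions, the best worst-case factor is of order $\log n$ under both LICA and GICA.

The form of our policy is classical. It is diffusion load balancing \cite{Cybenko,Elsasser}, carried out by independent random decisions as in \cite{Berenbrink}. The cumulative \emph{net} flow of diffusion is an electrical flow \cite{Diekmann}, so the closest earlier results concern electrical routing. Schild, Rao and Srivastava \cite{SRS} bounded the norm of the absolute transfer-current matrix by $O(\log^2 n)$. Gurel-Gurevich, Nachmias and Sachdeva \cite{GGNS} improved the bound to $2\ln n$. Building on \cite{GGNS,GHRSS}, Goranci, Henzinger, R\"acke and Sricharan \cite{GHRS} recently used Brouwer's theorem to show that one suitably weighted electrical flow is an $O(\log n)$-competitive oblivious routing.

These results are static, and they do not bound the expense of a swarm. Agents may cross a route in one direction while others cross back later. The crossings cancel in the electrical flow, but both consume fuel. The difference is substantial: on a path the electrical flow is exactly optimal, whereas diffusion loses a factor of order $\log n$ for every choice of gains.

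Our main technical result, Theorem~\ref{thm:local}, therefore takes absolute values \emph{before} summing over time. The related local divergence of \cite{RSW} also does so, but for a single difference of the transition kernel, whereas we need a mixed second difference. We follow the heat-kernel and entropy method of \cite{GGNS}. That method chooses the clock of the random walk freely, which is harmless for a static flow. Here the clock is dictated by $\Theta$. The new idea is to run the walk on a convenient clock, record the true time in a counter, and estimate the joint entropy of position and counter. We then select the gains by a fixed-point argument of the kind used in \cite{GHRS}.

Three limitations should be noted. The gains in Theorem~\ref{thm:main} are shown to exist, while the construction that we give for general arenas is randomised and attains the bound in expectation. The lower bounds do not cover policies that are non-differentiable at $\Theta$ or that converge more slowly than exponentially. The constants have not been optimised.

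Section~\ref{sec:prelim} states the problem, and Section~\ref{sec:frame} presents the policy and its analysis. Section~\ref{sec:examples} gives implementation examples. Section~\ref{sec:async} treats finite asynchronous swarms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\subsection*{Notations}
We write $\one$ for the all-ones vector, $\one_i$ for a coordinate vector, and $x_+=\max(x,0)$. Absolute values, square roots and inequalities of vectors and matrices are entrywise. Distributions multiply Markov matrices from the left; in all other products, vectors are columns. For a function $\phi$ on the bins, $\|\phi\|_\Theta^2=\sum_i\Theta[i]\phi[i]^2$.

\begin{table}[h]
\renewcommand{\arraystretch}{1.2}
\caption{Nomenclature}
\centering
\begin{tabular}{ll}
\hline
Symbol & Description\\
\hline\hline
$n$, $m$ & Numbers of bins and routes\\
$\ell_e$, $w_e$ & Expense and gain of route $e$\\
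$\Theta$, $\kappa$ & Desired distribution, and $\lceil 1/\Theta_{\min}\rceil$\\
$\mu_k$, $u_k$ & Current distribution, and relative density $\mu_k[i]/\Theta[i]$\\
$M_k$, $J_k$ & Markov matrix and travelling expense at time instant $k$\\
$\W$ & Optimal transport cost (Eqn.~(\ref{eq:W}))\\
$G_k$, $\Gamma$ & Flux matrix and its absolute sum over time (Eqn.~(\ref{eq:G}))\\
$\rho$ & $660\ln\kappa$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

\begin{definition}[\emph{Arena}]
An \emph{arena} is a connected simple graph on $n\ge2$ bins. Its $m$ edges are called \emph{routes}. Crossing route $e$ in either direction takes one time instant and costs $\ell_e>0$. We put $\Delta=\ell_{\max}/\ell_{\min}$. Each route has a reference orientation $e=(i,l)$, and we write $b_e=\one_i-\one_l$ and $\nabla_e\phi=\phi[i]-\phi[l]$. The matrix with columns $b_e$ is denoted by $B$.
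\end{definition}

\begin{assumption}[\emph{Desired distribution}]\label{as:theta}
All entries of the probability vector $\Theta$ are positive. Thus $\kappa\ge n$ and $m\le\kappa^2/2$.
\end{assumption}

\begin{assumption}[\emph{Mean-field model}]\label{as:mf}
Except in Section~\ref{sec:async}, the swarm is described by a probability vector that evolves as $\mu_{k+1}=\mu_kM_k$. The matrix $M_k$ is row-stochastic, and its off-diagonal entries vanish outside the routes.
\end{assumption}

\begin{definition}[\emph{Expense and transport cost}]
The travelling expense at time instant $k$ is
\[
J_k=\sum_{e=(i,l)}\ell_e\big(\mu_k[i]M_k[i,l]+\mu_k[l]M_k[l,i]\big).
\]
The \emph{optimal transport cost} of a zero-sum vector $v$ is
\begin{equation}\label{eq:W}
\W(v)=\min\Big\{\sum_e\ell_e|y_e| \;:\; By=v\Big\}.
\end{equation}
\end{definition}

Every policy that converges to $\Theta$ spends at least $\W(\mu_0-\Theta)$, because its cumulative net flow is feasible in (\ref{eq:W}). A central planner attains this value by sending agents along the paths of an optimal flow.

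\begin{definition}[\emph{Competitive ratio}]
The \emph{competitive ratio} of a policy is the least $R$ such that, from every $\mu_0$, the swarm converges to $\Theta$ and $\sum_{k\ge0}J_k\le R\,\W(\mu_0-\Theta)$. It is infinite if there is no such $R$.
\end{definition}

\begin{definition}[\emph{Pairwise policy}]
A policy is \emph{pairwise} if, for each ordered pair of adjacent bins, $M_k[i,l]$ is a fixed function of the ratio $\mu_k[i]:\mu_k[l]$. These functions may be designed before the mission from the arena and $\Theta$.
\end{definition}

A pairwise policy satisfies LICA. The ratio is that of two head counts, so the agents need not know the size of the swarm.

\subsection{Problem Statement}

We seek a policy with the following features.

\begin{feature}
From every initial distribution, $\mu_k\to\Theta$ and $M_k\to I$.
\end{feature}
\begin{feature}
The policy is pairwise.
\end{feature}
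\begin{feature}
The competitive ratio is logarithmic in $\kappa$, whatever the routes and their expenses.
\end{feature}

The first two features correspond to those of \cite{Jang}. The third is the subject of this paper.

\section{A Competitive Framework using Local Information}\label{sec:frame}

\subsection{Fundamental Idea}

A common design requirement is that $\Theta$ be stationary for the guidance matrix; see \cite[Requirement 3]{Jang}. If it is imposed on the matrices that the agents actually apply, it rules out any finite ratio.

\begin{proposition}
A policy with $\Theta M_k=\Theta$ for all $k$ has infinite competitive ratio.
\end{proposition}
\begin{proof}
Take $0<\epsilon<1$ and $\mu_0\ne\Theta$ with $|\mu_0-\Theta|\le\epsilon\Theta$. Since $M_k\ge0$ and $\Theta M_k=\Theta$, this inequality persists for all $k$. With $o_k=\sum_i\Theta[i](1-M_k[i,i])$, we have
\[
J_k\ge\ell_{\min}(1-\epsilon)o_k,\qquad
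\|\mu_{k+1}-\mu_k\|_1=\|(\mu_k-\Theta)(M_k-I)\|_1\le2\epsilon o_k .
\]
Convergence therefore costs at least $\ell_{\min}(1-\epsilon)\|\mu_0-\Theta\|_1/(2\epsilon)$. As $\W(v)\le n\ell_{\max}\|v\|_1$, the claim follows on letting $\epsilon\to0$.
\end{proof}

The waste comes from agents that cross a route in opposite directions at the same instant. We remove it by moving only the net flow. Two kinds of waste remain: detours, and flows that are reversed later. We will control both through the choice of gains.

\subsection{The Policy}

Gains $w_e>0$ are \emph{admissible} if $\sum_{e\ni i}w_e\le\Theta[i]/2$ for every bin $i$. Let $u_k[i]=\mu_k[i]/\Theta[i]$. For an occupied bin $i$ joined to $l$ by route $e$, set
\begin{equation}\label{eq:policy}
M_k[i,l]=\frac{w_e}{\Theta[i]}\Big(1-\frac{u_k[l]}{u_k[i]}\Big)_+ .
\end{equation}
The diagonal entry completes the row, and the row of an empty bin is that of $I$. This policy is pairwise.

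\begin{algorithm}
\caption{One decision of an agent in bin $i$}
\begin{algorithmic}[1]
\State For each adjacent bin $l$, obtain the ratio of the head counts of $l$ and $i$;
\State Multiply it by $\Theta[i]/\Theta[l]$ to obtain $u_k[l]/u_k[i]$;
\State Move to $l$ with probability (\ref{eq:policy}), and stay with the remaining probability;
\end{algorithmic}
\end{algorithm}

Route $e$ is crossed in one direction only, by the mass $w_e|\nabla_eu_k|$. Hence
\begin{equation}\label{eq:dyn}
u_{k+1}=Pu_k,\qquad J_k=\sum_e\ell_ew_e|\nabla_eu_k|,
\end{equation}
where $P$ is the stochastic matrix with $P[i,l]=w_e/\Theta[i]$ on the routes and no other off-diagonal entries. It is reversible with respect to $\Theta$, and its diagonal entries are at least $1/2$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:theta} and \ref{as:mf}, every arena has admissible gains, depending only on the arena and $\Theta$, for which the policy (\ref{eq:policy}) has the following properties with $\rho=660\ln\kappa$.
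\begin{enumerate}
\item From every $\mu_0$, we have $\|u_k-\one\|_\Theta\le(1-\gamma)^k\|u_0-\one\|_\Theta$ with $\gamma\ge1/(2n^4\kappa\Delta^2)$, and $M_k\to I$.
\item From every $\mu_0$, we have $\sum_{k\ge0}J_k\le\rho\,\W(\mu_0-\Theta)$.
\item Suppose instead that $\mu_{k+1}=\mu_kM_k+d_k$, where the disturbances $d_k$ are arbitrary, provided that each $\mu_{k+1}$ is a probability vector. Then, for every $T$,
\[
\sum_{k\le T}J_k\le\rho\Big(\W(\mu_0-\Theta)+\sum_{k<T}\W(d_k)\Big).
\]
\end{enumerate}
\end{theorem}

The bracket in part 3) is what a central planner would pay to correct the initial error and each disturbance separately.

\begin{remark}[\emph{The gains matter}]
Join two bins by a direct route and by $d\ge2$ disjoint paths of $d$ routes each. Take unit expenses, uniform $\Theta$ and equal gains. If a surplus lies in one of the two bins and the matching deficit in the other, the electrical flow sends half of it along the long paths. The ratio is then at least $d/2\ge\sqrt n/2$.
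\end{remark}

\subsection{Analysis}

The matrix $K_k[i,l]=P^k[i,l]/\Theta[l]$ is symmetric, and (\ref{eq:dyn}) gives $u_k-\one=K_k(\mu_0-\Theta)$. The total expense is thus $\Phi(\mu_0-\Theta)$, where $\Phi$ is the seminorm
\[
\Phi(v)=\sum_{k\ge0}\sum_e\ell_ew_e|b_e^\top K_kv| .
\]
Define matrices indexed by pairs of routes,
\begin{equation}\label{eq:G}
G_k[e,f]=\sqrt{w_ew_f}\;b_e^\top K_kb_f,\qquad \Gamma=\sum_{k\ge0}|G_k|,
\end{equation}
and let
\begin{equation}\label{eq:sigma}
\sigma_f(w)=\frac{\Phi(b_f)}{\ell_f}=\sum_e\frac{\ell_e\sqrt{w_e}}{\ell_f\sqrt{w_f}}\,\Gamma[e,f],\qquad \sigma(w)=\max_f\sigma_f(w).
\end{equation}
The series converge by Lemma~\ref{lem:spec} in the Appendix, which collects the spectral facts used below. For an optimal $y$ in (\ref{eq:W}), the triangle inequality gives
\begin{equation}\label{eq:Phi}
\Phi(v)\le\sum_f|y_f|\ell_f\sigma_f(w)\le\sigma(w)\W(v).
\end{equation}
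We first bound $\Gamma$ for arbitrary gains, and then choose the gains.

\begin{theorem}\label{thm:local}
For all admissible gains and all $a\in\mathbb R^m$,
\[
a^\top\Gamma a\le330\ln\kappa\;\|a\|_2^2 .
\]
\end{theorem}

The signed sum $\sum_kG_k$ is the symmetrised transfer-current matrix. Taking $\Theta$ uniform, Theorem~\ref{thm:local} therefore contains the bound of \cite{GGNS} up to the constant.

To prove the theorem, put $\Lambda=\kappa^{10}$ and divide time into the windows $I_0=[0,\Lambda)$ and $I_j=[\Lambda^j,\Lambda^{j+1})$, $j\ge1$. We will repeatedly use the following observation.
\begin{equation}\label{eq:crude}
\text{If } \|a\|_2=1 \text{ and all entries of } H \text{ lie in } [0,\epsilon], \text{ then } a^\top Ha\le m\epsilon\le\kappa^2\epsilon/2 .
\end{equation}

\begin{lemma}\label{lem:window}
For all admissible gains, all $j\ge0$ and all $a\ge0$,
\[
\sum_{k\in I_j}a^\top|G_k|a\le(160\ln\kappa+1)\|a\|_2^2 .
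\]
\end{lemma}

\begin{proof}
Assume $\|a\|_2=1$. Let $T=\Lambda^{j+1}$ and $S=8\kappa T$. Let $Q=1$ if $j=0$, and $Q=\Lambda^j/\kappa^4$ otherwise. In both cases $S/Q\le8\kappa^{15}$.

\emph{Step 1: smoothing in time.}
Let $U,U'$ be independent and uniform on $\{0,\dots,Q-1\}$. Put $\tilde G_k=\E\,G_{k-U-U'}$, with $G_k=0$ for $k<0$. If $j=0$, then $\tilde G_k=G_k$. If $j\ge1$, then Lemma~\ref{lem:spec}(d) shows that every entry of $\sum_{k\in I_j}|\tilde G_k-G_k|$ is at most $4Q/\Lambda^j=4\kappa^{-4}$. By (\ref{eq:crude}), it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{k<T}a^\top|\tilde G_k|a\le160\ln\kappa+\tfrac12 .
\end{equation}

\emph{Step 2: a slowed chain with a counter.}
Let $\nu[i]=\frac12\sum_{e\ni i}a_e^2$ and $\pi=\Theta+\nu$, so that $\pi$ has total mass $2$. Consider a Markov chain $(X_s,A_s)$ consisting of a bin and an integer counter. From $(i,k)$, it stays at $(i,k)$ with probability $\nu[i]/\pi[i]$. It moves to $(l,k+1)$ with probability $\Theta[i]P[i,l]/\pi[i]$, where $l=i$ is allowed. Define
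\[
q_s(i,l,k)=\Prob\big(X_s=l,\,A_s=k\mid X_0=i,\,A_0=0\big)/\pi[l].
\]
Reversing paths and using the reversibility of $P$ shows that $q_s$ is symmetric in $i$ and $l$. The Markov property then gives
\begin{equation}\label{eq:CK}
q_{s+t}(i,l,k)=\sum_z\pi[z]\sum_{k'}q_s(z,i,k')\,q_t(z,l,k-k').
\end{equation}
When the counter reaches $k$, the bin has law $P^k[i,\cdot]$. If that bin is $l$, the counter keeps this value for $\pi[l]/\Theta[l]$ instants on average. Hence
\begin{equation}\label{eq:green}
\sum_{s\ge0}q_s(i,l,k)=K_k[i,l].
\end{equation}

\emph{Step 3: entropy dissipation.}
Fix a bin $z$ and put $r_s^z(i,k)=\E\,q_s(z,i,k-U)$. Dropping the superscript, we have $\sum_{i,k}\pi[i]r_s(i,k)=1$ and
\[
r_{s+1}(i,k)=\frac{\nu[i]}{\pi[i]}\,r_s(i,k)+\frac{\Theta[i]}{\pi[i]}\sum_lP[i,l]\,r_s(l,k-1).
\]
Let $\varphi(x)=x\ln x$ and $D_s=\sum_{i,k}\pi[i]\varphi(r_s(i,k))$. Convexity of $\varphi$ and $\Theta P=\Theta$ imply
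\[
D_s-D_{s+1}\ge\sum_k\sum_i\Theta[i]\Big(P\varphi(r_s(\cdot,k))-\varphi(Pr_s(\cdot,k))\Big)[i].
\]
For any $x\ge0$, the value $(Px)[i]$ is a convex combination of $x[i]$, with weight $2P[i,i]-1$, and of the midpoints $(x[i]+x[l])/2$, with weights $2P[i,l]$. Therefore
\[
\big(P\varphi(x)-\varphi(Px)\big)[i]\ge\sum_{l\ne i}P[i,l]\Big(\varphi(x[i])+\varphi(x[l])-2\varphi\big(\tfrac{x[i]+x[l]}2\big)\Big)
\ge\sum_{l\ne i}P[i,l]\frac{(x[i]-x[l])^2}{2(x[i]+x[l])}.
\]
Here we used $\varphi(1+t)+\varphi(1-t)\ge t^2$ for $|t|\le1$, and we read $0/0$ as $0$. Each route is counted from both ends, so
\begin{equation}\label{eq:diss}
D_s-D_{s+1}\ge\sum_k\sum_{e=(i,l)}w_e\frac{(\nabla_er_s(\cdot,k))^2}{r_s(i,k)+r_s(l,k)} .
\end{equation}
Now put
\[
Y_s(z)=\sum_k\sum_ea_e\sqrt{w_e}\,|\nabla_er_s^z(\cdot,k)| .
\]
The choice of $\nu$ ensures that
\[
\sum_k\sum_{e=(i,l)}a_e^2\big(r_s(i,k)+r_s(l,k)\big)=2\sum_{i,k}\nu[i]r_s(i,k)\le2 .
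\]
The Cauchy--Schwarz inequality and (\ref{eq:diss}) thus give $Y_s(z)^2\le2(D_s-D_{s+1})$.

We have $D_0=-\ln(\pi[z]Q)$. The function $r_S$ is supported on at most $S+Q$ values of the counter, so Jensen's inequality gives $D_S\ge-\ln(2(S+Q))$. The probability vector $\pi/2$ has entropy at most $\ln n$. Consequently,
\begin{equation}\label{eq:Y}
\sum_z\pi[z]\sum_{s<S}Y_s(z)^2\le2\sum_z\pi[z]\ln\frac{2(S+Q)}{\pi[z]Q}\le4\ln\frac{n(S+Q)}{Q}\le4\ln(9\kappa^{16})\le80\ln\kappa .
\end{equation}

\emph{Step 4: splitting at the midpoint.}
By (\ref{eq:green}), $\tilde G_k=\sum_s\tilde G_{k,s}$, where
\[
\tilde G_{k,s}[e,f]=\sqrt{w_ew_f}\;\E\,b_e^\top q_s(\cdot,\cdot,k-U-U')\,b_f .
\]
By (\ref{eq:CK}), this equals
\[
\sqrt{w_ew_f}\sum_z\pi[z]\sum_{k'}\nabla_er^z_{\lfloor s/2\rfloor}(\cdot,k')\;\nabla_fr^z_{\lceil s/2\rceil}(\cdot,k-k').
\]
After taking absolute values, the sum over $k$ factorises. Using $2xy\le x^2+y^2$ and (\ref{eq:Y}), we obtain
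\[
\sum_{s<S}\sum_ka^\top|\tilde G_{k,s}|a\le\sum_{s<S}\sum_z\pi[z]Y_{\lfloor s/2\rfloor}(z)Y_{\lceil s/2\rceil}(z)
\le2\sum_z\pi[z]\sum_{s<S}Y_s(z)^2\le160\ln\kappa .
\]

\emph{Step 5: the remaining terms.}
At each step the counter increases with conditional probability at least $1/(2\kappa)$. Starting from $A_0=0$, this gives
\[
\Prob(A_s<T)\le2^T\,\E\,2^{-A_s}\le2^T\big(1-\tfrac1{4\kappa}\big)^s .
\]
Since $\pi[l]\ge1/\kappa$, it follows that
\[
\sum_{s\ge S}\sum_{k<T}q_s(i,l,k)\le4\kappa^22^Te^{-2T}\le4\kappa^2e^{-T}.
\]
The mixed difference has four terms, and $w_e\le1/2$. Every entry of $\sum_{s\ge S}\sum_{k<T}|\tilde G_{k,s}|$ is therefore at most $8\kappa^2e^{-T}$. By (\ref{eq:crude}), these terms contribute at most $4\kappa^4e^{-\kappa^{10}}\le1/2$. This proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We may assume $a\ge0$ and $\|a\|_2=1$. We show that each route is significant in only two windows.

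Write $h_e(k)=G_k[e,e]$. Let $j(e)$ be the largest $j\ge1$ with $2\kappa w_e\Lambda^j\le\kappa^{-4}$, or $0$ if there is none. Put $\mathcal I_e=I_{j(e)}\cup I_{j(e)+1}$. By Lemma~\ref{lem:spec}(c), the sum of $h_e(k)$ over the instants before $\mathcal I_e$ is at most $\kappa^{-4}$. As $2\kappa w_e\Lambda^{j(e)+1}>\kappa^{-4}$, the sum over the instants after $\mathcal I_e$ is at most
\[
\frac{n}{w_e\Lambda^{j(e)+2}}\le\frac{2n\kappa^5}{\Lambda}\le2\kappa^{-4}.
\]
Lemma~\ref{lem:spec}(b) and the Cauchy--Schwarz inequality now give
\[
\sum_{k\notin\mathcal I_e\cap\mathcal I_f}|G_k[e,f]|\le2\sqrt3\,\kappa^{-2}.
\]
By (\ref{eq:crude}), these terms contribute at most $\sqrt3$ to $a^\top\Gamma a$.

Let $a^{(j)}$ be the restriction of $a$ to the routes with $I_j\subset\mathcal I_e$. Then $\sum_j\|a^{(j)}\|_2^2=2$. Applying Lemma~\ref{lem:window} to each $a^{(j)}$ yields
\[
a^\top\Gamma a\le2(160\ln\kappa+1)+\sqrt3\le330\ln\kappa .\qedhere
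\]
\end{proof}

We now turn this bound on averages into a bound for every route. For a probability vector $x$ on the routes, put $p(x)=(x+\one/m)/2$.

\begin{lemma}\label{lem:fix}
Let $p\mapsto w(p)$ be a continuous map from positive probability vectors on the routes to admissible gains. Then there is an $x$ such that $p=p(x)$ satisfies $\Gamma(w(p))\sqrt p\le\rho\sqrt p$.
\end{lemma}

\begin{proof}
With $p=p(x)$, put $s_f(x)=(\Gamma(w(p))\sqrt p)_f/\sqrt{p_f}$. These functions are continuous, since the series for $\Gamma$ converges uniformly in $x$ by Lemma~\ref{lem:spec}(a). Theorem~\ref{thm:local} gives
\begin{equation}\label{eq:avg}
\sum_fx_fs_f(x)\le2\sum_fp_fs_f(x)=2\sqrt p^{\,\top}\Gamma\sqrt p\le\rho .
\end{equation}
Let $Z(x)=\sum_f(s_f(x)-\rho)_+$. By Brouwer's theorem, the map
\[
x_f\mapsto\frac{x_f+(s_f(x)-\rho)_+}{1+Z(x)}
\]
of the simplex has a fixed point. There, $x_fZ(x)=(s_f(x)-\rho)_+$ for all $f$. If $Z(x)>0$, then $s_f(x)>\rho$ whenever $x_f>0$, contrary to (\ref{eq:avg}). Hence $Z(x)=0$.
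\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:fix} to
\begin{equation}\label{eq:gains}
w_e(p)=\frac{p_e}{2\kappa}\Big(\frac{\ell_{\min}}{\ell_e}\Big)^2 .
\end{equation}
These gains sum to at most $1/(2\kappa)$, so they are admissible. As $\ell_e\sqrt{w_e}$ is proportional to $\sqrt{p_e}$, Equation (\ref{eq:sigma}) becomes $\sigma_f=(\Gamma\sqrt p)_f/\sqrt{p_f}\le\rho$. Part 2) now follows from (\ref{eq:Phi}).

Since $p_e\ge1/(2m)$, we have $w_{\min}\ge1/(2n^2\kappa\Delta^2)$. Part 1) follows from Lemma~\ref{lem:spec}(a) and (\ref{eq:policy}).

For part 3), separate the first term in the series for $\Phi$:
\[
J_k=\Phi(\mu_k-\Theta)-\Phi(\mu_kM_k-\Theta)\le\Phi(\mu_k-\Theta)-\Phi(\mu_{k+1}-\Theta)+\Phi(d_k).
\]
Sum over $k<T$, add $J_T\le\Phi(\mu_T-\Theta)$, and apply (\ref{eq:Phi}).
\end{proof}

\section{Implementation Examples}\label{sec:examples}

\subsection{Example I: Symmetric Arenas}

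Suppose that the automorphisms of the arena preserving $\ell$ and $\Theta$ act transitively on the routes. Square tori and hypercubes with unit expenses and uniform $\Theta$ are examples. With equal admissible gains, all the $\sigma_f$ coincide. Their common value is $\one^\top\Gamma\one/m\le330\ln\kappa$, so no tuning is needed.

\subsection{Example II: Computing Randomised Gains}

On a general arena, the central controller may draw the gains at random before the mission. The following construction uses multiplicative weights, as \cite{GHRSS} does for static routings.

\begin{corollary}
With a number of arithmetic operations polynomial in $\kappa$ and $\Delta$, one can compute a list of $T=\lceil m\ln(m+1)\rceil$ admissible gain vectors with the following property. If one of them is drawn uniformly, then for every fixed $\mu_0$ the expected total expense is at most $3\rho\,\W(\mu_0-\Theta)$.
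\end{corollary}

\begin{proof}
Start with $z=\one$. In each of $T$ rounds, put $x=z/\|z\|_1$ and add the gains (\ref{eq:gains}) for $p(x)$ to the list. Truncate the series (\ref{eq:G}) to obtain $\hat\sigma_f\in[\sigma_f-1,\sigma_f]$ with $\hat\sigma_f\ge0$. Polynomially many terms suffice by Lemma~\ref{lem:spec}(a). Then multiply each $z_f$ by $1+\hat\sigma_f/(m\rho)$.

By (\ref{eq:avg}), we have $\hat\sigma_f\le m\rho$, and $\|z\|_1$ grows by a factor of at most $1+1/m$ in each round. Since $1+t\ge2^t$ on $[0,1]$, summing over the rounds gives
\[
2^{\sum\hat\sigma_f/(m\rho)}\le me^{T/m}\le e^{2T/m}.
\]
The average of $\sigma_f$ over the list is thus at most $2\rho/\ln2+1\le3\rho$. Take expectations in the first inequality of (\ref{eq:Phi}).
\end{proof}

\subsection{Example III: Limiting the Cumulative Traffic on Each Route}

Let route $e$ have a budget $c_e>0$. Let $t^\star$ be the least $t$ for which some flow $y$ satisfies $By=\mu_0-\Theta$ and $|y|\le tc$. Every convergent policy sends a total mass of at least $t^\star c_e$ across some route $e$.

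\begin{corollary}
There are admissible gains, independent of $\mu_0$, with which the policy (\ref{eq:policy}) sends a total mass of at most $\rho t^\star c_e$ across every route $e$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:fix} to $w_e(p)=\eta(p)c_e^2/p_e$, where $\eta(p)$ makes the gains sum to $1/(2\kappa)$. The total mass crossing $e$ is
\[
\sum_kw_e|b_e^\top K_kBy|\le\sum_f|y_f|\sqrt{\frac{w_e}{w_f}}\,\Gamma[e,f]\le t^\star c_e\frac{(\Gamma\sqrt p)_e}{\sqrt{p_e}}\le\rho t^\star c_e .\qedhere
\]
\end{proof}

\section{Asynchronous Implementation for Finite Swarms}\label{sec:async}

Consider $N$ agents with head counts $N_k[i]$, and redefine $u_k[i]=N_k[i]/\Theta[i]$. At each instant a random set of routes is \emph{open}. Conditionally on the past, each route is open with the same probability $\alpha\in(0,1]$. Different routes may be correlated. This covers the experiment in \cite{Jang}, where a fixed proportion of the bins is blocked at random at each instant.

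Call a route \emph{live} if $|\nabla_eu_k|>4\kappa$. Such dead bands are customary in discrete load balancing \cite{Adolphs}. Given the open routes, the agents decide independently. They use (\ref{eq:policy}) with gains $\theta w_e$ on the routes that are open and live, and they do not cross other routes. Here $\theta\in(0,1]$ is a step size. The rule uses the head counts of adjacent bins, but not $N$. Let $\tau$ be the first instant with no live route. No agent moves from then on.

\begin{theorem}\label{thm:finite}
Let $w$ be the gains of Theorem~\ref{thm:main}. There is a constant $C$, depending only on the arena, $\Theta$, $w$ and $\alpha$, such that the following holds for all $\theta$, $N$ and initial head counts. The time $\tau$ is almost surely finite, and $|N_\tau[i]/(N\Theta[i])-1|\le4n\kappa/N$ for all $i$. With $W_0=\W(N_0-N\Theta)$, the expected total expense of all the agents is at most
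\[
(\rho+C\sqrt\theta)\,W_0+C\sqrt{W_0}.
\]
\end{theorem}

\begin{proof}
Norms are $\|\cdot\|_\Theta$, and $C$ denotes constants as in the statement. Put $y_k=u_k-N\one$, $V=\|y_0\|^2$ and $z_k=y_k1_{\{k<\tau\}}$. Each $y_k$ has $\Theta$-mean zero. At time $\tau$ we therefore have $|y_\tau|\le4n\kappa\one$, which is the stated accuracy. Assume $\tau>0$, as otherwise nothing moves.

Condition on the past and on the set $\mathcal S$ of open live routes. The mean of $y_{k+1}$ is $P_{\mathcal S}y_k$, where $P_{\mathcal S}$ has gains $\theta w_e$ on $\mathcal S$ and zero elsewhere. Its spectrum lies in $[0,1]$, so
\[
\|P_{\mathcal S}y_k\|^2\le\|y_k\|^2-\theta\sum_{e\in\mathcal S}w_e(\nabla_ey_k)^2 .
\]
One crossing changes $y_k$ by a vector of squared norm at most $2\kappa$. By independence, the variance of $y_{k+1}$ is at most
\[
2\kappa\theta\sum_{e\in\mathcal S}w_e|\nabla_ey_k|\le\frac\theta2\sum_{e\in\mathcal S}w_e(\nabla_ey_k)^2 .
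\]
Before $\tau$, the route with the largest $|\nabla_ey_k|$ is live, and $\|y_k\|\ge1$. Put $r=1-\alpha\theta\gamma/2$, where $\gamma=w_{\min}/n^2$. Using (\ref{eq:poincare}) from the Appendix, we obtain
\begin{equation}\label{eq:decay}
\E\|z_k\|^2\le r^kV,\qquad \Prob(k<\tau)\le\min(1,r^kV)\le(r^kV)^{1/4}.
\end{equation}
In particular, $\tau$ is almost surely finite.

Let $\bar P=(1-t)I+tP$ with $t=\alpha\theta$. It contracts mean-zero functions by the factor $r$. We can write
\[
z_{k+1}=\bar Pz_k+\xi_k+\delta_k .
\]
Here $\xi_k$ is $y_{k+1}$ minus its expectation given the past. The term $\delta_k$ accounts for the routes that are not live and for the removal of $y_\tau$, so $\|\delta_k\|\le C\theta1_{\{k<\tau\}}+C1_{\{\tau=k+1\}}$. The choice of open routes contributes at most $C\theta^2\|z_k\|^2$ to the conditional variance of $y_{k+1}$, and the agents' decisions contribute at most $C\theta\|z_k\|$. By (\ref{eq:decay}) and $V\ge1$,
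\[
\E\|\xi_k\|^2\le C(\theta^2V+\theta\sqrt V)r^{k/2},\qquad \sum_k\E\|\delta_k\|\le CV^{1/4}.
\]
The $\xi_k$ are martingale differences, so
\[
\E\Big\|\sum_{j<k}\bar P^{k-1-j}\xi_j\Big\|^2\le\sum_{j<k}r^{2(k-1-j)}\E\|\xi_j\|^2\le C(\theta V+\sqrt V)r^{k/2}.
\]
Taking square roots, summing over $k$, and treating the $\delta_j$ by the triangle inequality gives
\begin{equation}\label{eq:dev}
\theta\sum_k\E\|z_k-\bar P^ky_0\|\le C(\sqrt{\theta V}+V^{1/4}).
\end{equation}

The expected total expense is at most $t\sum_k\sum_e\ell_ew_e\E|\nabla_ez_k|$. Replacing $z_k$ by $\bar P^ky_0$ changes this by at most a constant times (\ref{eq:dev}). Moreover,
\[
\bar P^k=\sum_{j\le k}\tbinom kjt^j(1-t)^{k-j}P^j,\qquad t\sum_{k\ge j}\tbinom kjt^j(1-t)^{k-j}=1 .
\]
Hence $t\sum_{k,e}\ell_ew_e|\nabla_e\bar P^ky_0|\le\Phi(N_0-N\Theta)\le\rho W_0$. Finally, $\sqrt V\le CW_0$.
\end{proof}

\section{Lower Bounds and Comparison with GICA-based Policies}\label{sec:lower}

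We return to the mean-field model. For a time-invariant policy $\mu\mapsto M(\mu)$, the \emph{net flow} on $e=(i,l)$ is $F_e(\mu)=\mu[i]M[i,l]-\mu[l]M[l,i]$. Call the policy \emph{regular} if $F$ is differentiable at $\Theta$ and $\Theta$ is a locally exponentially stable equilibrium. A regular policy may use global information. The policy (\ref{eq:policy}) is regular for all admissible gains.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, with unit expenses:
\begin{enumerate}
\item on the square grid with $n$ bins and any positive $\Theta$, every regular policy has competitive ratio at least $c\ln n$;
\item on the path with $n$ bins and uniform $\Theta$, every regular pairwise policy has competitive ratio at least $c\ln n$, whereas some regular policy using global information has ratio $1$.
\end{enumerate}
\end{theorem}

Part 1) is a short consequence of a known theorem: every embedding of the norm $\W$ of the $n$-vertex square grid into $L_1$ has distortion $\Omega(\log n)$ \cite[Theorem 1.1]{GORY}; see also \cite{GO}. Part 2) has no static counterpart.

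\begin{proof}
Let a regular policy have ratio $R<\infty$. Since $R\ge1$, it suffices to treat large $n$. We have $F(\Theta)=0$. Let $D$ be the derivative of $F$ at $\Theta$, and let $\mathcal T=I-BD$; both act on zero-sum vectors. Starting at $\Theta+\epsilon v$ gives $\mu_k=\Theta+\epsilon\mathcal T^kv+o(\epsilon)$ for each fixed $k$. Also $J_k\ge\|F(\mu_k)\|_1$. Letting $\epsilon\to0$ on each finite horizon, and using exponential stability, we obtain
\begin{equation}\label{eq:lin}
\mathcal T^k\to0,\qquad\sum_k\|D\mathcal T^kv\|_1\le R\,\W(v).
\end{equation}

\emph{The grid.} The linear map $Y=\sum_kD\mathcal T^k$ satisfies $BYv=v$. Hence $\W(v)\le\|Yv\|_1\le R\,\W(v)$, and the cited theorem proves part 1).

\emph{The path: reduction to a resolvent.} Number the routes $e=(e,e+1)$ for $1\le e\le m$. For a pairwise policy, $F_e$ depends only on $\mu[e]$ and $\mu[e+1]$, and it is homogeneous of degree one. It therefore vanishes when these are equal, and $(Dv)_e=\omega_e(v[e]-v[e+1])$ for some $\omega_e$.

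Let $\Omega=\mathrm{diag}(\omega)$ and $L=B^\top B$, the tridiagonal matrix with entries $-1,2,-1$. With $Z=I-\Omega L$, we have $\mathcal TB=BZ$ and $D\mathcal T^kB=Z^k-Z^{k+1}$. Since $Z^k\to0$ and $\Omega L$ is similar to $L^{1/2}\Omega L^{1/2}$, all $\omega_e$ are positive. Summing (\ref{eq:lin}) over $v=b_f$ gives
\begin{equation}\label{eq:len}
\sum_e\mathrm{len}_e\le mR,\qquad\text{where}\quad\mathrm{len}_e=\sum_k\|Z^k[e,\cdot]-Z^{k+1}[e,\cdot]\|_1 .
\end{equation}
For $\lambda>0$, let
\[
Z_\lambda=\sum_k\lambda(1+\lambda)^{-k-1}Z^k=\lambda(\lambda\Omega^{-1}+L)^{-1}\Omega^{-1}.
\]
This is the expectation of $Z^k$ at the random time $k=\lfloor\zeta/\ln(1+\lambda)\rfloor$, where $\zeta$ is a standard exponential variable. That time is monotone in $\lambda$. Hence the curve $\lambda\mapsto Z_\lambda[e,\cdot]$ has $\ell_1$-length at most $\mathrm{len}_e$.

Fix $e$, and put $r_f=1/\omega_f$ and $\phi=(\lambda\Omega^{-1}+L)^{-1}\one_e$. Extend $\phi$ by $\phi[0]=\phi[m+1]=0$. The maximum principle gives $\phi\ge0$, and
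\[
Z_\lambda[e,f]=\lambda r_f\phi[f]=\phi[f+1]-2\phi[f]+\phi[f-1]+1_{\{f=e\}} .
\]
Thus $\phi$ is convex on each side of $e$, it is maximal at $e$, and its slopes are at most $1$ in absolute value. The row $Z_\lambda[e,\cdot]$ is nonnegative with total mass at most $1$. By convexity, the $t$-th slope on either side of $e$ is at most $\phi[e]/t$ in absolute value. Summing the last display gives
\begin{equation}\label{eq:mass}
\sum_{|f-e|<t}Z_\lambda[e,f]\ge1-\frac{2\phi[e]}t\qquad\text{for }1\le t\le\min(e,m+1-e).
\end{equation}

\emph{The path: counting scales.} Let $g=\lfloor\log_{80}m\rfloor$. Cover at least half of the routes by disjoint intervals of length $80^g$, and subdivide these repeatedly into $80$ equal blocks. Write $r(I)=\sum_{f\in I}r_f$. For a covered route $e$ and an even $j$ with $0\le j\le g-3$, let $I$ be the block of length $80^{j+1}$ containing $e$. Call $j$ \emph{good} for $e$ if
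\begin{itemize}
\item $e$ is not in the first or last block of length $80^{g-1}$ of its interval, and
\item $r(\{f:|f-e|\le80^j\})\le r(I)/10$.
\end{itemize}
Consider the $78$ interior sub-blocks of $I$, each together with its two neighbours. The $r$-masses of these triples sum to at most $3r(I)$, so at most $30$ of them exceed $r(I)/10$. Hence each such $j$ is good for a fraction of at least $1-32/80-2/80>1/2$ of the covered routes.

For a good $j$, take $\lambda=1/(80^{j+1}r(I))$. The slope bound gives $1\ge\lambda r(I)(\phi[e]-80^{j+1})$, so $\phi[e]\le2\cdot80^{j+1}$. The row $Z_\lambda[e,\cdot]$ therefore has mass at most $\lambda\phi[e]r(I)/10\le1/5$ on $|f-e|\le80^j$. By (\ref{eq:mass}), it has mass at least $19/20$ on $|f-e|<80^{j+2}$. So it has mass at least $3/4$ on
\[
\{f:80^j<|f-e|<80^{j+2}\}.
\]
These sets are disjoint for different even $j$. The rows belonging to different good scales are thus at $\ell_1$-distance at least $1$ from each other. It follows that $\mathrm{len}_e$ is at least the number of good scales of $e$, minus one. There are at least $(g-2)/2$ values of $j$, so (\ref{eq:len}) gives $R\ge(g-2)/8-1$.

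\emph{The path with global information.} Let $y$ be the unique flow with $By=\mu-\Theta$. Across each route $e$, in the direction of $y_e$, send half of the smaller of $|y_e|$ and the mass of the sending bin. Each $y_e$ keeps its sign and decreases in absolute value by the mass sent. The total expense is therefore at most $\W(\mu_0-\Theta)$, and $y$ converges. If its limit were nonzero, some overpopulated bin would keep sending a mass bounded away from zero, which is impossible. Near $\Theta$ the net flow is $y/2$, so this policy is regular.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the mean-field model, a memoryless swarm that compares only adjacent bins can reach any positive desired distribution at $O(\log(1/\Theta_{\min}))$ times the optimal transport cost. It suffices to assign one suitable gain to each route before the mission. When $1/\Theta_{\min}$ is polynomial in the number of bins, no regular policy has a better worst-case order, even with global information.

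Three questions remain open. The first is whether a deterministic choice of gains can be computed efficiently; the static version is posed in \cite{GHRS}. The second is whether $\log(1/\Theta_{\min})$ can be replaced by $\log n$ for all desired distributions. The third is whether pairwise policies that are not regular, such as those with power-law feedback gains, can have a smaller worst-case order.

\section*{Appendix}
\subsection*{Spectral Estimates Used in Theorems \ref{thm:main}--\ref{thm:finite}}

\begin{lemma}\label{lem:spec}
Let $w$ be admissible, $\gamma=w_{\min}/n^2$ and $h_e(k)=G_k[e,e]$.
\begin{enumerate}
\item[(a)] $P$ contracts $\Theta$-mean-zero functions by the factor $1-\gamma$ in $\|\cdot\|_\Theta$, and $|G_k[e,f]|\le(1-\gamma)^k$.
\item[(b)] $|G_k[e,f]|\le\sqrt{h_e(k)h_f(k)}$ and $\sum_kh_e(k)\le1$.
\item[(c)] For integers $T\ge1$, $\sum_{k<T}h_e(k)\le2\kappa w_eT$ and $\sum_{k\ge T}h_e(k)\le n/(w_eT)$.
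\item[(d)] For integers $0\le d\le T$, $\sum_{k\ge T}|G_{k-d}[e,f]-G_k[e,f]|\le d/(T-d+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\one,\psi_1,\dots,\psi_{n-1}$ be a $\Theta$-orthonormal eigenbasis of $I-P$, and let $\lambda_j$ be the eigenvalue of $\psi_j$. Since $P[i,i]\ge1/2$, we have $\lambda_j\le1$. For every mean-zero $\phi$, connectivity gives
\begin{equation}\label{eq:poincare}
\|\phi\|_\Theta^2\le(\max\phi-\min\phi)^2\le n^2\max_e(\nabla_e\phi)^2 .
\end{equation}
Together with $\langle\phi,(I-P)\phi\rangle_\Theta=\sum_ew_e(\nabla_e\phi)^2$, this yields $\lambda_j\ge\gamma$. With $\beta_j[e]=\sqrt{w_e}\,\nabla_e\psi_j$, we have
\[
G_k=\sum_j(1-\lambda_j)^k\beta_j\beta_j^\top .
\]
Thus $G_k$ and $G_{k-d}-G_k$ are positive semidefinite, and $h_e$ is nonincreasing. The vectors $\beta_j/\sqrt{\lambda_j}$ are orthonormal in $\mathbb R^m$, so Bessel's inequality gives $\sum_kh_e(k)=\sum_j\beta_j[e]^2/\lambda_j\le1$. Parts (a) and (b) follow.

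For $e=(i,l)$ we have $h_e(0)=w_e(1/\Theta[i]+1/\Theta[l])\le2\kappa w_e$, which proves the first bound in (c). For the second, suppose that $\psi_j[i]>\psi_j[l]$, exchanging the ends if necessary. Sum $\Theta[x]((I-P)\psi_j)[x]$ over the set of bins $x$ with $\psi_j[x]\ge\psi_j[i]$. Routes inside the set cancel, and routes leaving it contribute nonnegative terms. Hence
\[
w_e|\nabla_e\psi_j|\le\lambda_j\sum_x\Theta[x]|\psi_j[x]|\le\lambda_j ,
\]
which is trivial when $\nabla_e\psi_j=0$. Consequently,
\[
\sum_{k\ge T}h_e(k)=\sum_j\frac{\beta_j[e]^2}{\lambda_j}(1-\lambda_j)^T\le\frac n{w_e}\max_{0\le\lambda\le1}\lambda(1-\lambda)^T\le\frac n{w_eT}.
\]

For (d), monotonicity and (b) give
\[
\sum_{k\ge T}\big(h_e(k-d)-h_e(k)\big)=\sum_{k=T-d}^{T-1}h_e(k)\le d\,h_e(T-d)\le\frac d{T-d+1}.
\]
The off-diagonal entries are then bounded by positive semidefiniteness and the Cauchy--Schwarz inequality.
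\end{proof}

\end{document}
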